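# ALGEBRAIC MULTIGRID WITH GUARANTEED CONVERGENCE RATE AND LINEAR COST FOR SYMMETRIC DIAGONALLY DOMINANT M-MATRICES WITH STRONGLY SUBLINEAR SEPARATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioning of nonsingular symmetric M-matrices with nonnegative row sums. For this class, Napov and Notay gave an aggregation-based multigrid method with condition number at most 27.06, but bounded its cost only for the five-point Poisson matrix. We construct a deterministic aggregation-based method for which both quantities are guaranteed. Assume that every $k$-vertex subgraph of the matrix graph has a balanced separator with at most $ck^{1-\delta}$ vertices, for fixed $c$ and $\delta>0$. Then the condition number is at most 2, and both the setup and one application of the preconditioner take $O(nnz(A))$ operations in exact arithmetic. The implied constant depends only on $c$ and $\delta$. The assumption holds for shape-regular meshes in any fixed dimension, with arbitrary local refinement, and it does not restrict the magnitudes of the entries. The constants are large, and the contribution is theoretical.

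**Key words.** algebraic multigrid, aggregation, AMLI-cycle, M-matrix, optimal complexity, graph separators

**AMS subject classifications.** 65F08, 65F10, 65N55, 05C85

## 1. Introduction

A multigrid method for a sparse symmetric positive definite (SPD) system

$$A\mathbf x=\mathbf b \tag{1.1}$$

is optimal if it reduces the error by a fixed factor at a cost proportional to $nnz(A)$, the number of nonzero entries. An algebraic multigrid (AMG) method must also build its hierarchy from the matrix, ideally within the same budget. These requirements pull in opposite directions: convergence asks for rich coarse spaces, and low cost asks for small, sparse coarse matrices.

Napov and Notay [17] secured convergence for all nonsingular symmetric M-matrices with nonnegative row sums. Their algorithm accepts an aggregate only if it passes a quality test, and the AMLI-cycle [3] then gives $\kappa(B^{-1}A)\le 27.06$ for any number of levels. The test may, however, reject large aggregates. Sufficiently fast coarsening is proved in [17] for the five-point Poisson problem and observed experimentally elsewhere.

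In this paper we guarantee convergence, cycle cost, and setup cost together, under one additional assumption: the graph of $A$ and its subgraphs have strongly sublinear separators. The assumption concerns only the sparsity pattern. It covers, for instance, every seven-point matrix of the above class in three dimensions, however irregular its coefficients.

Three design choices make this possible. First, although the prolongation is piecewise constant, the coarse matrix is not the Galerkin product. It is the Schur complement of a sparse subnetwork, so that couplings are thinned out together with unknowns. Second, the coarsening is computed on patches whose size depends on the level but not on the size of the problem. Third, the coarsening factor increases from level to level. The patches then grow, but the overhead of processing them is outweighed by the decrease in matrix size.

Section 2 states the result and compares it with earlier work. Sections 3 and 4 give the two-grid and multilevel estimates. Section 5 describes the aggregation, and section 6 constructs the patches and bounds the cost. Two combinatorial lemmas are proved in the appendices.

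**Notation.** We call an $n\times n$ matrix $A=(a_{ij})$ *admissible* if it is a nonsingular symmetric M-matrix with nonnegative row sums. Its *network* has vertices $1,\dots,n$ and a *ground* vertex $0$. There is an edge $ij$ of weight $-a_{ij}$ whenever $a_{ij}<0$, and an edge $i0$ of weight $\sum_j a_{ij}$ whenever this sum is positive. The network is connected, so its number of edges $m=m(A)$ satisfies $n\le m\le nnz(A)\le 3m$. The *graph* $G(A)$ is the unweighted network without the ground.

An edge $e$ has weight $w_e$ and resistance $r_e=1/w_e$, and $r(\pi)$ is the total resistance of a path $\pi$. Vectors are extended by $v_0=0$, and $\partial_e v$ is the difference of $v$ across $e$. For an edge set $E$ we put $\|v\|_E^2=\sum_{e\in E}w_e(\partial_e v)^2$. For the whole network this equals $\|v\|_A^2=v^TAv$. Finally, $X\preceq Y$ means that $Y-X$ is nonnegative definite.

## 2. Outline of the main result

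Let $c\ge1$ and $0<\delta\le1$. A graph has *$(c,\delta)$-separators* if every subgraph, with $k$ vertices say, can be split into two mutually nonadjacent sets of at most $2k/3$ vertices each by deleting at most $ck^{1-\delta}$ vertices. Costs are counted in the usual unit-cost model with exact real arithmetic.

**THEOREM 2.1.** *Fix $c\ge1$ and $0<\delta\le1$. There is a deterministic algorithm which, given an admissible matrix $A$ whose graph has $(c,\delta)$-separators, builds an aggregation-based multilevel SPD preconditioner $B$ such that*

$$A\preceq B\preceq 2A. \tag{2.1}$$

*The setup and each application of $B^{-1}$ take $O(m)$ operations, with a constant that depends only on $c$ and $\delta$.*

*For admissible matrices with arbitrary graph, a variant of the algorithm achieves (2.1) with setup and application costs $m\,2^{O(\sqrt{\log 2m})}$.*

By (2.1), each step $\mathbf x\leftarrow\mathbf x+B^{-1}(\mathbf b-A\mathbf x)$ at least halves the energy norm of the error. Under the separator assumption, (1.1) is therefore solved to relative accuracy $\varepsilon\le1/2$ in $O(m\log(1/\varepsilon))$ operations, setup included. Neither coordinates nor separators have to be supplied.

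The assumption holds with $\delta=1/d$ for stencils of fixed width on $d$-dimensional grids, and for simplicial meshes of bounded aspect ratio in dimension $d$ [16]. It holds with $\delta=1/2$ for planar graphs and, more generally, for graphs excluding a fixed minor [1]. No bound on the number of entries in a row is needed.

The gain over [17] lies in the cost bound. The constant 2 is secondary, since polynomial acceleration can turn any fixed condition number into 2. Among related AMG analyses, Brannick, Chen, Kraus, and Zikatanov [5] obtain uniform two-level estimates for aggregation by matching, and nearly optimal multilevel estimates on structured grids.

The strongest earlier cost bounds come from combinatorial preconditioning, in the line of work of Vaidya and of Spielman and Teng [21].

- Jambulapati and Sidford [11] solve general Laplacian systems in expected time $m(\log\log n)^{O(1)}\log(1/\varepsilon)$. Their method is randomized and controls the mean square error for a given right-hand side.
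- Kyng, Lee, Peng, Sachdeva, and Spielman [13] show that approximate inverses with linear application cost exist for all graphs. Their construction takes superlinear time.
- Chuzhoy et al. [7] give a deterministic solver for general graphs with cost $m^{1+o(1)}\log(1/\varepsilon)$.
- Koutis and Miller [12] reach linear total work for planar graphs, by preconditioning small pieces separately. This is the closest predecessor of our result.

The first part of Theorem 2.1 extends linear total cost from planar graphs to all classes with strongly sublinear separators. We are not aware of an earlier deterministic linear bound even for seven-point matrices with arbitrary coefficients. Planarity survives the contraction of edges, whereas contracting a three-dimensional grid can produce dense graphs. We therefore track how far each coarse graph has moved from the original one. The second part of the theorem is a by-product, of the same almost-linear kind as the bound in [7]. We include it so that the convergence guarantee covers the whole class of [17].

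The proof uses two results from the literature, stated as Lemmas 5.1 and 6.1. Other borrowed ideas are credited where they appear.

## 3. Two-grid analysis

A *coarsening of quality* $\mu\ge1$ of an admissible matrix $A$ is a triple $(C,F,H)$ with the following properties. The vertex set $C$ contains the ground. The edge sets satisfy $F\subseteq H$, and $F$ is a spanning forest of the network with exactly one vertex of $C$ in each tree. Moreover,

$$\|z\|_A^2\le\mu\|z\|_F^2\quad\text{for all $z$ that vanish on $C$}, \tag{3.1}$$

$$\|v\|_A^2\le\mu\|v\|_H^2\quad\text{for all $v$}. \tag{3.2}$$

The coarse unknowns are the vertices of $C\setminus\{0\}$, and their trees are the *aggregates*. The prolongation $P$ copies each coarse value to its aggregate. It is zero on the tree of the ground, which plays the role of the set $G_0$ in [17].

Let $J$ extend a vector indexed by the unknowns outside $C$ by zero. We define the smoother $M$ and the coarse matrix $A_c$ by

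$$y^TMy=\|Jy\|_F^2,\qquad x^TA_cx=\min\{\|v\|_H^2:\ v|_{C\setminus\{0\}}=x\}. \tag{3.3}$$

Both are SPD, by (3.1) and (3.2). Since $F$ is a forest, a system with $M$ is solved in $O(n)$ operations by eliminating from the leaves. Given an SPD approximation $B_c$ of $A_c$, set

$$B_{\rm TG}^{-1}=JM^{-1}J^T+PB_c^{-1}P^T, \tag{3.4}$$

where a term is omitted if its index set is empty.

**THEOREM 3.1.** *If $(C,F,H)$ has quality $\mu$ and $A_c\preceq B_c\preceq2A_c$, then*

$$\tfrac13B_{\rm TG}\preceq A\preceq5\mu B_{\rm TG}.$$

*Proof.* The matrix $(J\ \ P)$ is square and invertible. Write $v=Jy+Px$, so that $x$ is the restriction of $v$ to the coarse unknowns. Since $Px$ is constant on each tree of $F$,

$$v^TB_{\rm TG}v=y^TMy+x^TB_cx=\|v\|_F^2+x^TB_cx .$$

This is at most $\|v\|_F^2+2\|v\|_H^2\le3\|v\|_A^2$.

For the other bound, let $u$ attain the minimum in (3.3). Then $v-u$ vanishes on $C$. Using (3.1), (3.2), and $F\subseteq H$, we obtain

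$$\|v\|_A\le\|u\|_A+\|v-u\|_A\le\sqrt\mu\,\big(\|u\|_H+\|v-u\|_F\big)\le\sqrt\mu\,\big(2\|u\|_H+\|v\|_F\big).$$

Hence $\|v\|_A^2\le5\mu\,(x^TA_cx+\|v\|_F^2)\le5\mu\,v^TB_{\rm TG}v$. ∎

It is essential that the losses in (3.1) and (3.2) add rather than multiply. A bound of order $\mu^2$ would be too weak for what follows.

## 4. The AMLI-cycle

Consider admissible matrices $A_1=A,A_2,\dots,A_L$, and put $m_\ell=m(A_\ell)$. Assume that $A_\ell$ has a coarsening of quality $\mu_\ell$ with coarse matrix $A_{\ell+1}$, and that the coarsening of $A_L$ has no coarse unknown. Choose integers $\gamma_\ell\ge\sqrt{15\mu_\ell}$.

We use the polynomial stabilization of [3], with a degree that depends on the level. Let $\mathcal T_\gamma$ be the Chebyshev polynomial of degree $\gamma$, and put

$$\xi_\ell(t)=\frac{15\mu_\ell+1-6t}{15\mu_\ell-1},\qquad \chi_\ell(t)=\frac{1+\mathcal T_{\gamma_\ell}(\xi_\ell(t))}{1+\mathcal T_{\gamma_\ell}(\xi_\ell(0))}.$$

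For $\ell=L,\dots,1$, let $B_{{\rm TG},\ell}$ be given by (3.4) with $B_c=B_{\ell+1}$, the coarse term being absent for $\ell=L$. Define

$$B_\ell^{-1}=\big(I-\chi_\ell(B_{{\rm TG},\ell}^{-1}A_\ell)\big)A_\ell^{-1}. \tag{4.1}$$

**LEMMA 4.1.** *Each $B_\ell$ is SPD and satisfies $A_\ell\preceq B_\ell\preceq2A_\ell$. One application of $B_1^{-1}$ costs*

$$O\Big(\sum_{\ell=1}^L\gamma_1\cdots\gamma_\ell\,m_\ell\Big). \tag{4.2}$$

*Proof.* We argue by descending induction. By Theorem 3.1, the eigenvalues of $B_{{\rm TG},\ell}^{-1}A_\ell$ lie in $[1/3,5\mu_\ell]$, which $\xi_\ell$ maps onto $[-1,1]$. The inequality $\mathcal T_\gamma(1+x)\ge1+\gamma^2x$, valid for $x\ge0$, gives $\mathcal T_{\gamma_\ell}(\xi_\ell(0))\ge3$. Thus $0\le\chi_\ell\le1/2$ on the spectrum. The matrix (4.1) is symmetric and therefore lies between $\frac12A_\ell^{-1}$ and $A_\ell^{-1}$.

Since $\chi_\ell(0)=1$, the matrix (4.1) is a polynomial of degree $\gamma_\ell-1$ in $B_{{\rm TG},\ell}^{-1}A_\ell$, multiplied by $B_{{\rm TG},\ell}^{-1}$. Applying it takes $O(\gamma_\ell m_\ell)$ operations and $\gamma_\ell$ applications of $B_{\ell+1}^{-1}$. This gives (4.2). ∎

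Thus we need coarsenings that reduce the number of edges by a factor well above $\sqrt\mu$.

## 5. Aggregation procedure

### 5.1. Preliminaries

A *division* of a graph or network is a partition of its edges into *patches*; compare [10]. A vertex other than the ground is a *boundary vertex* if it belongs to more than one patch. The *boundary size* $b$ is the number of pairs formed by a patch and one of its boundary vertices.

Throughout this section we are given an integer $\tau\ge1$ and a division of the network of $A$ into patches with at most $p$ edges, where $p\ge2$. Splitting the patches into connected components does not change $b$, so we take them to be connected. We write $x\lesssim y$ for $x\le2^{O(\sqrt{\log p})}y$, with an absolute constant. This notation absorbs fixed powers of $\log p$.

A simple graph $Y$ is a *$t$-minor* of a graph $Q$ if there are disjoint nonempty vertex sets $V_y$ of $Q$, one for each vertex $y$ of $Y$, with two properties:

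- Any two vertices of $V_y$ are joined within $V_y$ by a path with at most $t$ vertices.
- If $yy'$ is an edge of $Y$, then $Q$ has an edge between $V_y$ and $V_{y'}$.

With this convention, a $t$-minor of an $s$-minor is an $st$-minor.

Given a spanning tree $T$, let $\pi_e$ be the tree path between the endpoints of an edge $e$. The *stretch* of $e$ is $\operatorname{st}(e)=w_e\,r(\pi_e)$.

**LEMMA 5.1** (Elkin, Emek, Spielman, and Teng [9, Theorem 3.4]). *For a connected graph with $k$ edges and positive weights, a spanning tree with $\sum_e\operatorname{st}(e)=O(k\log^3 2k)$ can be computed deterministically in $O(k\log^2 2k)$ operations.*

### 5.2. Retained couplings

To obtain (3.2), we add a few edges to such a tree and reroute all the others. It is convenient to describe the rerouting without weights.

A *diagram* consists of finitely many *chords*, each with two *ends*, and a partition of all the ends into nonempty ordered lists, called *strings*. Consecutive ends in a string are joined by a *link*. A *segment* is a subpath of a string, possibly a single end. Suppose some chords are declared *kept*. A *route* for a chord is then a walk between its two ends that consists of segments, with successive segments joined by kept chords. The *load* of a link or chord is the total number of times the routes traverse it.

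**LEMMA 5.2.** *Consider a diagram with $N\ge1$ chords and $\nu$ strings, each with at most $\tau$ ends. For some $\Lambda=2^{O(\sqrt{\log 2N})}$, one can deterministically select, in $O(\Lambda N)$ operations, at most $\Lambda\nu$ kept chords and a route for every chord, such that each route has at most $\Lambda$ segments and all loads are at most $\Lambda\tau$.*

The proof is in Appendix A. Sparse subgraphs with similar routing properties are obtained from expander decompositions in [4].

Our diagrams arise in the following way, adapted from the block partition of Parter and Yogev [18]. Suppose that the ends are located at vertices of some rooted trees. To *thread* a tree, list its ends in preorder and cut the list into strings of $\tau$ ends, the last one possibly shorter. The ends below a given tree edge are consecutive in the list, so at most two links join an end below that edge to an end not below it. The tree path between the extremities of a segment uses the edge only if the segment contains one of these links. Consequently:

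> **(T)** If every segment is replaced by the corresponding tree path, each tree edge receives at most twice the largest link load.

The next lemma follows the plan of Spielman and Teng [21], who augment a low-stretch tree one weight class at a time.

**LEMMA 5.3.** *Let $\Pi$ be a patch, and let $T$ be its tree from Lemma 5.1. In $\lesssim|\Pi|$ operations one can deterministically compute $R\subseteq\Pi\setminus T$ such that*

$$|R|\lesssim|\Pi|/\tau\qquad\text{and}\qquad\|v\|_\Pi^2\lesssim\tau\|v\|_{T\cup R}^2\quad\text{for all }v.$$

*Proof.* Replace each $e\in\Pi\setminus T$ by $\lceil\operatorname{st}(e)\rceil$ parallel chords that share its weight equally. The number $N$ of chords satisfies $N\lesssim|\Pi|$ and $N\le p^{O(1)}$, and we may assume $N\ge1$. The resistance of each chord is at least that of its tree path.

*Classes.* Let $\rho/2$ be the smallest resistance of an unclassified chord. Put all unclassified chords of resistance less than $\rho$ in one class, and repeat. The value of $\rho$ at least doubles from one class to the next.

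*Cells.* Root $T$, and define the height of a vertex as the resistance of its path to the root. The *apex* of a chord is the lowest common ancestor of its endpoints. Within a class, let $\eta$ be the least apex height among the remaining chords. Put all remaining chords with apex height at most $\eta+\rho$ in one *layer*, and repeat.

The *cells* of a layer are the components of the subforest of $T$ induced by the vertices with height in $[\eta,\eta+2\rho]$. The tree path of each chord lies in one cell of its layer. Every path in a cell has resistance at most $4\rho$. Successive values of $\eta$ differ by more than $\rho$, so a tree edge lies in at most two cells of a given class.

*Routes.* Thread each cell, using the ends of its own chords. If a cell has at most $\tau$ ends, route each of its chords by one segment. In a class with $N'$ chords, the other cells give at most $4N'/\tau$ strings in total. Apply Lemma 5.2 to the diagram formed by these strings, with a common bound $\Lambda\lesssim1$ for all classes. Let $R$ be the set of edges that have a kept copy. Then $|R|\le4\Lambda N/\tau\lesssim|\Pi|/\tau$.

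The cells need not be formed explicitly. Among the ends of a layer, those of one cell are consecutive in preorder. Two of them share a cell exactly when their lowest common ancestor has height at least $\eta$. Hence, apart from Lemma 5.2, only sorting and ancestor queries are needed, and the cost is $\lesssim|\Pi|$.

*Energy.* Replace segments by tree paths. A chord $e$ of the class $\rho$ then has a walk of resistance at most $5\Lambda\rho$, and $w_e\le2/\rho$. By (T), the walks of one class traverse a tree edge at most $4\Lambda\tau$ times. They traverse a kept chord at most $\Lambda\tau$ times.

Call a tree edge $f$ *negligible* for the class if $r_f\le\rho/(pN)$. Write $\partial_ev=d_e+d_e'$, where $d_e'$ collects the increments of $v$ across the negligible edges of the walk. The walk contains at most $\Lambda$ tree paths, each with at most $p$ edges. The Cauchy–Schwarz inequality therefore gives

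$$w_e(d_e')^2\le\frac{2\Lambda^2}{N}\|v\|_T^2,\qquad w_ed_e^2\le10\Lambda\sum_f w_f(\partial_fv)^2,$$

where the sum runs over the other steps of the walk.

A tree edge $f$ occurs in such a sum only if $\rho/(pN)<r_f\le2\rho$, which holds for $O(\log p)$ classes. A kept chord occurs only in its own class, and the kept chords have total energy at most $\|v\|_R^2$. Summing over all chords yields $\|v\|_{\Pi\setminus T}^2\le O(\Lambda^2\tau\log p)\,\|v\|_{T\cup R}^2$. ∎

### 5.3. Forming the aggregates

The aggregates are obtained by cutting the tree of each patch into subtrees.

**Algorithm 5.1. Coarsening.** For each patch $\Pi$:

1. Compute $T$ and $R$ by Lemmas 5.1 and 5.3. Root $T$ at the ground if $\Pi$ contains it, and anywhere otherwise.
2. For each vertex $u$, let $\sigma(u)$ be the total stretch of the edges of $\Pi$ at $u$. Working from the leaves up, mark $u$ if the sum of $\sigma$ over $u$ and its descendants reachable through unmarked vertices only, marked descendants excluded, exceeds $\tau$.
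3. Collect the root, the marked vertices, the boundary vertices of $\Pi$, and the endpoints of $R$. Let $C_\Pi$ be the closure of this set under lowest common ancestors.
4. For each nonroot vertex of $C_\Pi$, call the path to its nearest proper ancestor in $C_\Pi$ a *spine*. From each spine, delete one edge $f$ that minimizes $\lambda(f)=\sum_{e\in\Pi:\,f\in\pi_e}w_e$. Let $F_\Pi$ be what remains of $T$.

Return $C=\bigcup C_\Pi$, $F=\bigcup F_\Pi$, $H=\bigcup(T\cup R)$, and the matrix $A_c$ of (3.3).

**PROPOSITION 5.4.** *There is an absolute constant $\omega$ such that the following holds for every $\beta\ge2^{\omega\sqrt{\log_2p}}$. Algorithm 5.1 takes $O(\beta m)$ operations and returns a coarsening of quality $\beta\tau$. The matrix $A_c$ is admissible or empty,*

$$m(A_c)\le\beta m/\tau+2b, \tag{5.1}$$

*and $G(A_c)$ is a $3\tau$-minor of $G(A)$.*

*Proof.* Fix a patch and a component $X$ of $T-C_\Pi$. Let $T_X$ and $\Pi_X$ be the sets of edges of $T$ and of $\Pi$ with an endpoint in $X$. Tree edges have stretch 1, so $\sigma\ge1$, and step 2 ensures that

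$$|X|\le\tau,\qquad\sum_{e\in\Pi_X}\operatorname{st}(e)\le\tau. \tag{5.2}$$

Since $C_\Pi$ is closed under lowest common ancestors, the spines are edge-disjoint and $X$ meets at most one of them. Each tree of $F_\Pi$ thus contains exactly one vertex of $C_\Pi$. A vertex shared by several patches belongs to $C_\Pi$ for each of them. Hence $F$ is a spanning forest of the required form.

*Quality.* Summing Lemma 5.3 over the patches gives (3.2). To prove (3.1), let $z$ vanish on $C$. For $e\in\Pi_X$, let $d_{e,X}$ be the increment of $z$ along the path $\pi_e\cap T_X$. A tree path can leave $X$ only through a vertex of $C$. Therefore $\partial_ez$ is the sum of the $d_{e,X}$ over the at most two components $X$ that contain an endpoint of $e$.

If $\pi_e\cap T_X$ contains no deleted edge, then

$$d_{e,X}^2\le r(\pi_e)\,\|z\|_{F\cap T_X}^2.$$

Otherwise it contains the deleted edge $f$ of the spine $\Sigma\subseteq T_X$ that meets $X$. The increments of $z$ along $\Sigma$ sum to zero. Subtracting them expresses $d_{e,X}$ as a signed sum over the symmetric difference of the two paths, which avoids $f$. In this case

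$$d_{e,X}^2\le\big(r(\pi_e)+r(\Sigma)\big)\,\|z\|_{F\cap T_X}^2.$$

Let $\lambda_X$ be the part of $\lambda$ contributed by $\Pi_X$. The tree path of any other edge contains all of $\Sigma$ or no edge of it. So $f$ also minimizes $\lambda_X$ on $\Sigma$, and

$$r(\Sigma)\lambda_X(f)\le\sum_{f'\in\Sigma}r_{f'}\lambda_X(f')\le\sum_{e\in\Pi_X}\operatorname{st}(e)\le\tau.$$

Together with (5.2), this gives $\sum_{e\in\Pi_X}w_ed_{e,X}^2\le2\tau\|z\|_{F\cap T_X}^2$. The sets $T_X$ are disjoint, so $\|z\|_A^2\le4\tau\|z\|_F^2$.

*Coarse matrix.* In $H$, the vertices outside $C$ meet only tree edges. The minimization in (3.3) therefore discards the dangling subtrees, replaces each spine $\Sigma$ by one edge of weight $1/r(\Sigma)$, and retains $R$. Thus $A_c$ is admissible or empty.

Suppose $\Pi$ has $b_\Pi$ boundary vertices and $k_\Pi$ marked vertices. Distinct marks account for disjoint vertex sets of $\sigma$-weight above $\tau$, so $k_\Pi\le\sum_u\sigma(u)/\tau\lesssim|\Pi|/\tau$. The closure of $j$ vertices has at most $2j-1$ elements. Hence there are at most $2(b_\Pi+k_\Pi+2|R|)$ spines, and (5.1) follows.

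By (5.2), two vertices of an aggregate are joined within it by a path with at most $2\tau+1$ vertices. Each edge of $G(A_c)$ corresponds to an edge between the two aggregates, namely an edge of $R$ or the deleted edge of a spine. This proves the claim on minors.

*Cost.* The stretches and the values $\lambda(f)$ are obtained from ancestor queries and sums along $T$, in $O(|\Pi|\log p)$ operations. Parallel coarse edges are merged by bucket sorting in $O(m)$ operations. ∎

## 6. Complexity analysis

### 6.1. Construction of the patches

In this subsection $G$ is a graph with $(c,\delta)$-separators, and constants depend only on $c$ and $\delta$.

**LEMMA 6.1** (Dvořák and Norin [8, Theorem 3]). *For $r\ge1$, let $Y$ be a simple graph obtained from $G$ by contracting disjoint subgraphs of radius at most $r$ and deleting vertices and edges. Then $|E(Y)|=O(r^{5/\delta^2})\,|V(Y)|$.*

Hence there is an integer $\alpha\ge1$ such that

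$$|E(Y)|\le t^\alpha|V(Y)|\quad\text{for every $t$-minor $Y$ of $G$ with }t\ge2. \tag{6.1}$$

We also need a partitioning procedure whose cost per vertex may be large, as long as it does not depend on the size of the graph. It is given in Appendix B.

**LEMMA 6.2.** *There are integers $\Delta_*,g\ge1$ with the following property. Let $\Delta\ge\Delta_*$ be an integer, and let $Y$ be a $\Delta$-minor of $G$ with maximum degree at most $\Delta$. In $O(\Delta^g|V(Y)|)$ operations one can deterministically partition $V(Y)$ into sets of at most $\Delta^g$ vertices, with at most $|V(Y)|/\Delta$ edges between different sets.*

We pay for the factor $\Delta^g$ by first contracting sets of large volume and small radius. The density bound (6.1) depends on their radius only.

**LEMMA 6.3.** *There are integers $K_*,a\ge1$ with the following property. Let $K\ge K_*$ be an integer, and let $Q$ be a $K$-minor of $G$ with $m$ edges and no isolated vertex. From $Q$ and $K$ one can deterministically compute a division of $Q$ into patches of at most $K^a$ edges, with boundary size at most $m/K$. This takes $O(m)$ operations, uniformly in $K$.*

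*Proof.* Put

$$\nabla=K^{4\alpha},\quad D=K^2\nabla,\quad\Delta=D^2,\quad S=\Delta^g,\quad h=\lfloor K^3/5\rfloor.$$

Choose $K_*\ge146$ so that $\Delta\ge\Delta_*$ and $(1+K^{-2})^h\ge S$ for all $K\ge K_*$. Note that $4h+3\le K^3$. By (6.1), every $K^3$-minor of $Q$ has at most $\nabla$ edges per vertex.

The *volume* of a vertex set is the sum of its degrees in $Q$. Vertices of degree greater than $D$ are called *hubs*. There are at most $2m/D$ of them. We partition the other vertices into *parts*.

*Step 1: balls.* We use Awerbuch's ball growing [2]. In the graph of the nonhub vertices not yet removed, grow breadth-first balls $X_0\subseteq X_1\subseteq\cdots$ around any vertex. Stop at the first $i$ with

$$\operatorname{vol}X_{i+1}\le(1+K^{-2})\operatorname{vol}X_i,$$

remove $X_i$, and repeat. At most $K^{-2}\operatorname{vol}X_i$ edges join $X_i$ to the remaining nonhub vertices. Hence at most $2m/K^2$ edges join different balls.

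A ball is *small* if its volume is at most $S$, and *large* otherwise. By the choice of $h$, a small ball has radius at most $h$.

*Step 2: pieces.* For a large ball $X_i$, put $i'=\max(0,i-h)$. Then $|X_{i'}|\le(\operatorname{vol}X_i)/S$. This follows from the volume growth if $i'>0$, and from $\operatorname{vol}X_i>S$ if $i'=0$. As in [11], delete the edges of the breadth-first tree that lie inside $X_{i'}$. This leaves $|X_{i'}|$ rooted trees of depth at most $h$.

Working from the leaves up, detach every subtree whose remaining volume is at least $S$. Call all the resulting trees *pieces*. There are at most $4m/S$ pieces altogether, and each has volume at most $D+DS\le2DS$.

The contracted pieces and the hubs form a $K^3$-minor of $Q$ with at most $6m/D$ vertices. Therefore

$$\#\{\text{edges between hubs}\}+\#\{\text{adjacent piece–hub pairs}\}\le6m/K^2. \tag{6.2}$$

*Step 3: grouping the pieces.* The simple graph of the contracted pieces has at most $4\nabla m/S$ edges. So at most $8\nabla m/(S\Delta)$ pieces have more than $\Delta$ neighbors in it. Their total volume is at most $16m/K^2$. Make each of them a part.

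The other pieces induce a $K^4$-minor $Y$ of $G$ with maximum degree at most $\Delta$, and $K^4\le\Delta$. Lemma 6.2 groups them into parts of volume at most $2DS^2$, at cost $O(\Delta^gm/S)=O(m)$. It cuts at most $4m/(S\Delta)$ edges of $Y$. Each of these represents at most $2DS$ edges of $Q$, which makes at most $8m/K^2$ in total.

*Step 4: grouping the small balls.* A small ball adjacent to no hub becomes a part. Assign every other small ball to an adjacent hub of least degree. A hub $z$ receives at most $\deg z$ balls. Group them into at most $2(\deg z)/D$ parts of at most $D$ balls each.

Let $n_z$ be the number of other hubs adjacent to the balls assigned to $z$. All these hubs have degree at least $\deg z$. Contracting each hub with its balls gives a $(4h+3)$-minor $Z$ of $Q$. Let $Z_j$ be the subgraph of $Z$ induced by the hubs of degree at least $j$ in $Q$. In the manner of Chiba and Nishizeki [6], and with all degrees taken in $Q$,

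$$\sum_zn_z\deg z\le2\sum_{zz'\in E(Z)}\min(\deg z,\deg z')=2\sum_{j\ge1}|E(Z_j)|\le2\nabla\sum_{j\ge1}|V(Z_j)|\le4\nabla m.$$

The number of adjacent part–hub pairs created in this step is thus at most

$$\sum_z\frac{2\deg z}{D}(1+n_z)\le\frac{4m+8\nabla m}{D}\le\frac{12m}{K^2}. \tag{6.3}$$

*Step 5: patches.* The edges inside a part, together with its edges to hubs, form one patch. It has at most $2DS^2$ edges, which is at most $K^a$ for a suitable constant $a$. Every other edge forms a patch by itself. By Steps 1–3, there are at most $(2+6+16+8)m/K^2=32m/K^2$ such edges.

Each single-edge patch contributes at most 4 to the boundary size: its endpoints are counted in that patch and in the patches of their parts. All other contributions come from adjacent part–hub pairs. By (6.2) and (6.3),

$$b\le(128+6+12)m/K^2\le m/K.$$

Apart from Lemma 6.2, the construction uses only graph searches and bucket sorts, which take $O(m)$ operations. ∎

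### 6.2. Proof of Theorem 2.1

Assume first that $G=G(A)$ has $(c,\delta)$-separators. Fix an integer $\theta\ge\max(15,K_*)$ with $\log_2\theta\ge12a\omega^2$, and set

$$\tau_\ell=\theta^{10\ell},\qquad\beta_\ell=\theta^\ell,\qquad\gamma_\ell=\theta^{6\ell},\qquad K_\ell=\prod_{i=1}^{\ell}3\tau_i\le\theta^{11\ell^2}.$$

We build the levels so that $G(A_\ell)$ is a $K_{\ell-1}$-minor of $G$. This holds for $\ell=1$, with $K_0=1$.

At level $\ell$, apply Lemma 6.3 with $K=K_\ell$ to $G(A_\ell)$ without its isolated vertices. Add each ground edge to one patch that contains its other endpoint, or make it a patch by itself if there is none. A patch with $k$ edges has at most $2k$ vertices. So the resulting division of the network has patch size and boundary size at most

$$p_\ell=3K_\ell^a\le\theta^{12a\ell^2}\qquad\text{and}\qquad m_\ell/K_\ell\le m_\ell/\tau_\ell.$$

By the choice of $\theta$,

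$$2^{\omega\sqrt{\log_2p_\ell}}\le2^{\omega\ell\sqrt{12a\log_2\theta}}\le\beta_\ell.$$

Now run Algorithm 5.1 with $\tau=\tau_\ell$. By Proposition 5.4, $G(A_{\ell+1})$ is a $K_\ell$-minor of $G$, as required. The quality is $\mu_\ell=\theta^{11\ell}$, so that $\gamma_\ell^2\ge15\mu_\ell$. Moreover,

$$m_{\ell+1}\le(\theta^\ell+2)\theta^{-10\ell}m_\ell\le\theta^{-8\ell}m_\ell,\qquad\text{whence}\qquad m_\ell\le\theta^{-4\ell(\ell-1)}m.$$

In particular, the process ends with an empty coarse matrix, and all integer parameters used are polynomially bounded in $m$.

The setup costs $O(\sum_\ell\theta^\ell m_\ell)=O(m)$. Lemma 4.1 gives (2.1) for $B=B_1$, and it bounds the application cost by a constant times

$$\sum_\ell\theta^{3\ell(\ell+1)}m_\ell\le m\sum_{\ell\ge1}\theta^{7\ell-\ell^2}=O(m).$$

For an arbitrary admissible matrix, take the whole network as the only patch at every level, so that $b=0$. Use

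$$\beta=\big\lceil2^{\omega\sqrt{\log_22m}}\big\rceil,\qquad\tau=100\beta^3,\qquad\gamma=50\beta^2$$

throughout. Then $\gamma^2\ge15\beta\tau$, and (5.1) gives $\gamma m_{\ell+1}\le m_\ell/2$. The setup costs $O(\beta m)$, and (4.2) is $O(\gamma m)$. ∎

## 7. Conclusions

For admissible matrices whose graphs have strongly sublinear separators, multigrid with piecewise constant prolongations can have a guaranteed convergence rate, a linear cycle cost, and a deterministic linear setup, all uniformly in the matrix entries.

The theorem concerns a new method, with forest smoothers and non-Galerkin coarse matrices. It does not bound the complexity of the pairwise algorithm of [17]. Its constants are far too large for direct practical use, and rounding errors have not been analyzed. Our proof of the linear bound needs the separator assumption, which keeps the patch sizes independent of the size of the problem.

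## Appendix A. Proof of Lemma 5.2

The recursion below is related to the contraction schemes used for short cycle decompositions in [15, 19]. Put $d=\lceil\sqrt{\log_22N}\,\rceil$ and $s=2^d$. We prove the following claim for $j=0,\dots,d$.

*In a diagram with $N'\le s^j$ chords and $\nu'$ strings of at most $\tau$ ends each, one can keep at most $(2^{j+1}-1)s^2\nu'$ chords and route all but at most $jN'/(2d)$ chords. Each route has at most $2\cdot5^j$ segments, and all loads are at most $15d\,5^j\tau$.*

For $j=0$, keep the only chord, if there is one, and route it through itself. For $j\ge1$, divide the chords into at most $s$ batches of at most $s^{j-1}$ chords. Process the batches in turn, as follows.

1. Call a string *saturated* if the routes of earlier batches have put a load greater than $4d\,5^j\tau$ on one of its links. Discard the chords of the current batch that have an end on a saturated string. Two distinct strings are *neighbors* if a remaining chord of the batch joins them.
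2. Scan the strings. Whenever an unassigned string has at least $s$ unassigned neighbors, form a cluster from it and these neighbors. After the scan, attach each unassigned string to a neighbor that was assigned during the scan, if it has one. For every string of a cluster other than the central one, keep one chord through which it joined. The links and these chords make each cluster a tree, in which every path meets at most five strings. There are at most $\nu'/s$ clusters.
3. A string outside the clusters has fewer than $s$ neighbors, since none of them was assigned during the scan. Keep one chord from it to each neighbor. Every remaining chord with an end on such a string is now routed with one segment, or with two segments and one of these kept chords.
4. The other remaining chords have both ends in clusters. Thread the cluster trees with their ends, and apply the case $j-1$ to the resulting diagram. Replace each segment of the routes obtained by its path in the cluster tree.

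*Segments.* Step 4 multiplies the number of segments by at most 5, so each route has at most $2\cdot5^j$ of them.

*Kept chords.* Steps 2 and 3 keep at most $s\nu'$ chords per batch. Since $2N'\le\tau\nu'$, the recursive diagrams have at most $\nu'+2N'/\tau\le2\nu'$ strings in total. The number of kept chords is thus at most

$$s^2\nu'+2(2^j-1)s^2\nu'=(2^{j+1}-1)s^2\nu'.$$

*Loads.* In one batch, step 3 adds at most $\tau$ to any load. By (T), step 4 adds at most $6d\,5^j\tau$ to a link. A saturated string has no neighbors and receives no further load. Hence link loads never exceed $(10d\,5^j+1)\tau$.

A chord is used only in its own batch. If it is kept in step 3, its load is at most $\tau$. Otherwise it receives at most $6d\,5^j\tau$ as an edge of a cluster tree, and at most $3d\,5^j\tau$ as a chord of the recursive diagram.

*Unrouted chords.* There are at most $2\cdot5^jN'$ segments, and a saturated string carries more than $4d\,5^j\tau$ of them. So at most $N'/(2d\tau)$ strings become saturated, and step 1 discards at most $N'/(2d)$ chords in all. The recursive calls leave at most $(j-1)N'/(2d)$ further chords unrouted. This proves the claim.

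*Cost.* Store each segment by its extremities, and update the link loads by prefix sums after each batch. A call then costs $O((s+5^j)N')$, apart from its recursive calls. The calls at a given depth have disjoint sets of chords, so the total cost is $O(d(s+5^d)N)$.

Since $s^d\ge N$, the case $j=d$ routes at least half the chords of the given diagram. Delete these chords and their ends, and repeat. The links of a reduced diagram stand for edge-disjoint subpaths of the original strings, so its routes and load bounds carry over. After at most $\log_22N$ rounds all chords are routed. Summing over the rounds proves the lemma with $\Lambda=2^{O(d)}$. ∎

## Appendix B. Proof of Lemma 6.2

Put $t=\Delta^5$, $q=\Delta^{\lceil9/\delta\rceil}$, and $\epsilon=1/(4qt)$. Let $U$ be any nonempty set of vertices of $Y$.

*A good partition exists.* We use recursive separation, as in [14]. In a subgraph of $G$, separate every component with more than $q$ vertices, and repeat. When a component with $k$ vertices is separated, charge $ck^{-\delta}$ to each of its vertices. Component sizes shrink by a factor of at most $2/3$ at each step. So a vertex is charged at most $c'q^{-\delta}$ in total, where $c'=c/(1-(2/3)^\delta)$, and at most this fraction of the vertices is deleted.

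Each set $V_y$ with $y\in U$ can be shrunk to a connected set of at most $\Delta^2$ vertices that still supports the at most $\Delta$ edges at $y$. Apply the recursive separation to the subgraph of $G$ induced by these sets. Delete all edges of $Y[U]$ at those $y$ whose set loses a vertex. If $\Delta\ge4c'$, the number of deleted edges is at most

$$c'\Delta^3q^{-\delta}|U|\le|U|/(4t), \tag{B.1}$$

and the remaining components have at most $q$ vertices. These components serve only in the analysis.

*Small sets with few outgoing edges can be found.* We use truncated random walks, an idea from [20]. Let $\mathcal L$ be the Laplacian of $Y[U]$, and let $W=I-\mathcal L/(2\Delta)$. The matrix $W$ is symmetric and stochastic, with spectrum in $[0,1]$. For $z\in U$, let $x_0$ be the unit vector $e_z$, and define entrywise

$$x_{i+1}=\max(Wx_i-\epsilon\mathbf 1,\,0),\qquad0\le i<t.$$

By induction, $W^ie_z-i\epsilon\mathbf 1\le x_i\le W^ie_z$, and $x_i(u)>0$ implies $(W^i)_{uz}\ge\epsilon$. Hence $x_i$ has at most $1/\epsilon$ nonzero entries. Likewise, for given $i$ and $u$, at most $1/\epsilon$ starting vertices $z$ give $x_i(u)>0$.

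By (B.1), a $t$-step walk with transition matrix $W$ and uniform start crosses a deleted edge with probability at most $1/4$. So for at least half of the vertices $z$, the walk from $z$ stays in the component of $z$ with probability at least $1/2$. For such $z$, the entries of $x_t$ on this component sum to at least $1/2-qt\epsilon=1/4$. Therefore $\|x_t\|_2^2\ge1/(16q)$. On the other hand,

$$\|x_{i+1}\|_2^2\le\|Wx_i\|_2^2\le x_i^TWx_i=\|x_i\|_2^2-\frac{x_i^T\mathcal Lx_i}{2\Delta}.$$

It follows that some nonzero $x=x_i$ with $i<t$ satisfies $x^T\mathcal Lx\le(2\Delta/t)\ln(16q)\,\|x\|_2^2$. By the Cauchy–Schwarz inequality,

$$\sum_{uv\in E(Y[U])}|x(u)^2-x(v)^2|\le\big(x^T\mathcal Lx\big)^{1/2}\big(2\Delta\|x\|_2^2\big)^{1/2}\le2\Delta\sqrt{\frac{\ln(16q)}t}\,\|x\|_2^2\le\frac{\|x\|_2^2}{\Delta},$$

provided $\Delta_*$ is large enough. The left side is the integral over $\zeta>0$ of the number of edges leaving the level set $\{u:x(u)^2>\zeta\}$, and $\|x\|_2^2$ is the integral of its size. So some nonempty level set $X$ has at most $|X|/\Delta$ edges to $U\setminus X$.

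*The algorithm.* Start with $U=V(Y)$. For every $z\in U$, examine the nonempty level sets of $x_0,\dots,x_{t-1}$. Select one such set $X$ with at most $|X|/\Delta$ edges to $U\setminus X$, if there is any. At least $|U|/2$ starting vertices succeed. Each selected set has at most $1/\epsilon$ vertices and meets the selected sets of at most $t/\epsilon^2$ starting vertices. A greedy choice therefore yields at least $\epsilon^2|U|/(2t)$ disjoint sets. Output them, remove them from $U$, and repeat.

A round costs $\Delta^{O(1)}|U|$ operations and removes at least a fraction $\Delta^{-O(1)}$ of $U$. The total cost is thus $\Delta^{O(1)}|V(Y)|$. The output sets have at most $1/\epsilon=\Delta^{O(1)}$ vertices, and at most $\sum_X|X|/\Delta=|V(Y)|/\Delta$ edges join different sets. ∎

## REFERENCES

[1] N. Alon, P. Seymour, and R. Thomas, *A separator theorem for nonplanar graphs*, J. Amer. Math. Soc., 3 (1990).

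[2] B. Awerbuch, *Complexity of network synchronization*, J. ACM, 32 (1985).

[3] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods, II*, SIAM J. Numer. Anal., 27 (1990), pp. 1569–1590.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, in Proc. FOCS, 2023; arXiv:2309.16629.

[5] J. Brannick, Y. Chen, J. Kraus, and L. Zikatanov, *Algebraic multilevel preconditioners for the graph Laplacian based on matching in graphs*, SIAM J. Numer. Anal., 51 (2013); arXiv:1204.4072.

[6] N. Chiba and T. Nishizeki, *Arboricity and subgraph listing algorithms*, SIAM J. Comput., 14 (1985).

[7] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, and T. Saranurak, *A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond*, in Proc. FOCS, 2020; arXiv:1910.08025.

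[8] Z. Dvořák and S. Norin, *Strongly sublinear separators and polynomial expansion*, SIAM J. Discrete Math., 30 (2016); numbering as in arXiv:1504.04821.

[9] M. Elkin, Y. Emek, D. A. Spielman, and S.-H. Teng, *Lower-stretch spanning trees*, SIAM J. Comput., 38 (2008); numbering as in arXiv:cs/0411064.

[10] G. N. Frederickson, *Fast algorithms for shortest paths in planar graphs, with applications*, SIAM J. Comput., 16 (1987).

[11] A. Jambulapati and A. Sidford, *Ultrasparse ultrasparsifiers and faster Laplacian system solvers*, in Proc. SODA, 2021; arXiv:2011.08806.

[12] I. Koutis and G. L. Miller, *A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians*, in Proc. SODA, 2007.

[13] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman, *Sparsified Cholesky and multigrid solvers for connection Laplacians*, in Proc. STOC, 2016.

[14] R. J. Lipton and R. E. Tarjan, *Applications of a planar separator theorem*, SIAM J. Comput., 9 (1980), pp. 615–627.

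[15] Y. P. Liu, S. Sachdeva, and Z. Yu, *Short cycles via low-diameter decompositions*, in Proc. SODA, 2019; arXiv:1810.05143.

[16] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, *Geometric separators for finite-element meshes*, SIAM J. Sci. Comput., 19 (1998).

[17] A. Napov and Y. Notay, *An algebraic multigrid method with guaranteed convergence rate*, SIAM J. Sci. Comput., 34 (2012), pp. A1079–A1109.

[18] M. Parter and E. Yogev, *Low congestion cycle covers and their applications*, in Proc. SODA, 2019; arXiv:1812.04492.

[19] M. Parter and E. Yogev, *Optimal short cycle decomposition in almost linear time*, in Proc. ICALP, 2019.

[20] D. A. Spielman and S.-H. Teng, *A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning*, SIAM J. Comput., 42 (2013).

[21] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014); arXiv:cs/0607105.
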